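# A short proof of the threshold of random ε–1-in-3 satisfiability for 0.27263… ≤ ε ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random 1-in-3 satisfiability with mean connectivity $\gamma$, in which each literal is negated with probability $\epsilon$. Raymond, Sportiello and Zdeborová found that for $\epsilon^*\le\epsilon\le1/2$, where $\epsilon^*=0.27263\ldots$, the SAT/UNSAT transition lies exactly at $\gamma=1/(4\epsilon(1-\epsilon))$. We give a short and complete proof on this whole interval, with polynomial-time algorithms on both sides of the transition. One inequality for a weighted count of unit clauses replaces the differential equations and the eigenvalue analysis. Satisfying the short cycles first removes the need for random restarts or a sharp-threshold theorem.

## I. Introduction and motivation

For most random constraint satisfaction problems, simple algorithms stop finding solutions well before solutions stop existing. Random 1-in-3 SAT is an exception. When signs are unbiased, Achlioptas, Chtcherba, Istrate and Moore [1] showed that unit-clause propagation locates the threshold exactly. When no literal is negated, Kalapala and Moore [2] obtained a lower bound from a two-type branching process and differential equations. They used Friedgut's techniques [3] to pass from positive probability to high probability.

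Raymond, Sportiello and Zdeborová [4] interpolated between these two ensembles (see also [5]). Their main rigorous result is that unit-clause propagation still gives the exact threshold when the probability of negation is at least $\epsilon^*$.

On the satisfiable side, their argument follows the clause densities through differential equations which involve the inverse of a $2\times2$ matrix. It then bounds the solution by a comparison function and studies the largest eigenvalue of the branching process along that function. The monotonicity of this eigenvalue is stated without the computation. The algorithm succeeds with constant probability, and this is amplified by a restart argument which the authors describe as non-rigorous.

Our purpose is to prove the same result without these steps. We give each pending assignment a weight, equal to the probability that it makes a new literal true. The total weight then has negative drift by a one-line inequality, and the cubic equation defining $\epsilon^*$ is the case of equality. The drift implies that contradictions come almost only from short cycles, which can be satisfied in advance.

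Several ingredients are borrowed. The analysis of unit-clause algorithms by deferred decisions is classical [6, 7]. Our rule for free choices is the heuristic RH[1] of [4], and our bound (4) is the discrete counterpart of the comparison function $\hat c_2$ used there. On the unsatisfiable side we follow the same implications as [1, 4]. We find a long path of them by depth-first search, as Krivelevich and Sudakov do in random graphs [8]. Closing such a structure at both ends is an idea from random 2-SAT [9, 10].

### A. The model

There are $N$ Boolean variables. Each triple of variables is a *clause*, independently, with probability
$$p=\gamma\Big/\binom{N-1}{2}=\frac{2\gamma+o(1)}{N^2},$$
so that a variable belongs to $\gamma$ clauses on average. For each triple $e$ and each $i\in e$, an independent sign $J_{ei}$ equals $-1$ with probability $\epsilon$ and $+1$ otherwise. The literal of $i$ in $e$ is negated when $J_{ei}=-1$. It is convenient to draw signs for all triples, including those which are not clauses. The instance is SAT if some assignment makes exactly one literal true in every clause.

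The *factor graph* joins each clause to its three variables. The *length* of a cycle in this graph is its number of clauses, which is also its number of variables. The parameters $\epsilon$ and $\gamma$ are fixed, and "w.h.p." means with probability tending to 1 as $N\to\infty$.

Two independent signs differ, or agree, with probabilities
$$b=2\epsilon(1-\epsilon),\qquad a=1-b .$$
Hence, if a variable is set so that its literal in one triple is false, its literal in another triple is true with probability $b$. If it is set so that the first literal is true, this probability is $a$. For $\epsilon\le1/2$ we have $\epsilon\le b\le1/2\le a$.

### B. Main result and organization

The polynomial
$$2b^2-a(a^2+b^2)=2b^3-2b^2+3b-1$$
is increasing in $b$. Let $\epsilon^*=0.27263\ldots$ be the value of $\epsilon\in(0,1/2)$ at which it vanishes. This is the constant of [4], usually quoted there as $0.2726$. The condition $\epsilon^*\le\epsilon\le1/2$ thus gives
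$$a(a^2+b^2)\le 2b^2. \tag{1}$$

**Theorem.** *Let $\gamma^*=1/(4\epsilon(1-\epsilon))=1/(2b)$.*

*(i) If $0<\epsilon\le1/2$ and $\gamma>\gamma^*$, then w.h.p. the instance is UNSAT, and a linear-time algorithm certifies this.*

*(ii) If $\epsilon^*\le\epsilon\le1/2$ and $\gamma<\gamma^*$, then w.h.p. the instance is SAT. For each $\eta>0$, a solution can be found in expected time $O(N)$ with probability at least $1-\eta-o(1)$. For each $\omega(N)\to\infty$, a solution can be found w.h.p. in expected time $O(N\omega(N))$.*

Part (i) is proved in section II and part (ii) in section III. Section IV comments on smaller values of $\epsilon$. The appendix contains two routine counts concerning short cycles.

We quote only two results. The first is that 2-SAT is decidable in linear time [11]. The second is Azuma's inequality [12]: a martingale starting from 0, with at most $N$ increments each bounded by 1 in absolute value, ends above $z>0$ with probability at most $e^{-z^2/2N}$.

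## II. Upper bound on the threshold

Assume $2\gamma b>1$. We keep only the requirement that no clause has two true literals. This is a 2-SAT formula, with three 2-clauses for each original clause. By [11], part (i) follows if this formula is w.h.p. unsatisfiable.

### A. A long chain of implications

Set aside a set $R$ of $\lceil N^{4/5}\rceil$ variables, and put $n=N-2|R|$. We explore the other variables using a stack, and call them *fresh* until they are pushed onto it. The following step is repeated $T=\lfloor N^{3/4}\rfloor$ times.

1. If the stack is empty, push a fresh variable, called a root.
2. Pop the top variable $v$. Let $\ell_v$ be the negation of its literal in the clause that pushed it. For a root, use instead the negation of a literal of $v$ with a newly drawn sign.
3. Examine all triples formed by $v$ and two of the first $n$ fresh variables. Let $Y$ be the number of them which are clauses containing $\ell_v$. Push the other $2Y$ variables of these clauses, and call them the children of $v$.

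If $w$ is a child of $v$, then $\ell_v$ implies $\ell_w$ in the 2-SAT formula.

We abort if two of the $Y$ clauses share a second variable, or if fewer than $n$ fresh variables remain. The first event has probability at most $N^3p^2=O(1/N)$ per step. As for the second, a given variable has degree at least $k$ with probability at most $\gamma^k/k!$. So w.h.p. all degrees are at most $\ln N$, and then at most $T(1+2\ln N)<|R|$ variables are ever pushed. Hence w.h.p. we do not abort.

The triples examined at a step have not been examined before, since they contain no variable popped earlier. No sign at $v$ has been read before either. The successive values $Y_1,\dots,Y_T$ are therefore independent and identically distributed (after an abort, complete the sequence with independent copies). They satisfy
$$\mathbb E\,Y=pb\binom n2\to\gamma b,\qquad \mathbb E\,Y^2\le\gamma^2+\gamma .$$
By Chebyshev's inequality, w.h.p. the final size of the stack is at least
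$$\sum_{t=1}^T(2Y_t-1)\ge cT,\qquad c=\tfrac12(2\gamma b-1)>0 .$$

Since we always pop from the top, every variable on the stack is a child of the last popped variable or of one of its ancestors. Each variable has at most $2\ln N$ children, so this line of descent has at least $cT/(2\ln N)$ members. Thus w.h.p. we obtain a chain on distinct variables
$$\ell_1\Rightarrow\ell_2\Rightarrow\cdots\Rightarrow\ell_{2m},\qquad m=\lceil N^{2/3}\rceil. \tag{2}$$

### B. Closing the chain

Nothing has been revealed about triples meeting $R$. There are $\binom m2|R|$ triples with two variables in the first half of (2) and one in $R$. Independently, each has probability at least $p\epsilon^2$ of being a clause which contains the negations of its two chain literals. Since $p\binom m2|R|$ is of order $N^{2/15}$, w.h.p. some clause contains $\bar\ell_i$ and $\bar\ell_j$ with $i<j\le m$. Likewise, w.h.p. some clause contains $\ell_{i'}$ and $\ell_{j'}$ with $m<i'<j'$.

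The first clause forces $\ell_i$ or $\ell_j$ to be true. By (2), both $\ell_{i'}$ and $\ell_{j'}$ are then true, which violates the second clause. This proves part (i). ∎

## III. Lower bound on the threshold

Assume (1) and $2\gamma b<1$. For each fixed integer $L\ge2$ we describe an algorithm $A_L$ and show that
$$\mathbb P(A_L\text{ fails to find a solution})\le C\rho^L+o(1), \tag{3}$$
where $C$ and $\rho<1$ depend only on $\epsilon$ and $\gamma$.

### A. The algorithm

Let $Z$ be the set of clauses lying on a cycle of length at most $L$, and let $N_0$ be the number of variables in these clauses. A first-moment count (appendix, part 1) shows that w.h.p. $N_0\le\ln\ln N$ and an explicit rule satisfies all clauses of $Z$. Otherwise $A_L$ gives up.

The algorithm keeps a first-in, first-out queue of pending assignments. Initially the queue holds the $N_0$ variables of $Z$, with the values satisfying $Z$. To *test* a triple is to look up whether it is a clause. A triple is *open* if it is not in $Z$ and has not been tested. Step $t=0,1,\dots,N-1$ is as follows.

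1. If the queue is empty, insert the first unassigned variable, with the value True.
2. Remove the first entry and assign its variable $v$ as instructed.
3. Test each open triple $e\ni v$ which now has either a true literal or two false literals. If $e$ is a clause, append its unassigned variables to the queue. Their instruction is "make your literal in $e$ false" in the first case, and "make your literal in $e$ true" in the second. If one of them is already in the queue, declare a *collision* and stop.

Between steps, an open triple has either no assigned variable, or exactly one, whose literal is false. So every triple outside $Z$ is tested while it still has an unassigned variable. If it is a clause, the instructions give it exactly one true literal. A run without collision therefore ends in a solution.

A *round* begins at step 0 and at every step which finds the queue empty.

### B. What the history reveals

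The history $H_t$ is taken just before the assignment in step $t$. It consists of $Z$ with its signs, the outcomes of all earlier tests, and all signs $J_{ei}$ for which $i$ is assigned. It determines the queue. Note that the sign needed to carry out an instruction is read only when the variable is assigned. Given $H_t$, the following hold.

**(a)** The unread signs keep their original independent law, and are independent of the set of clauses.

**(b)** An open triple is a clause with probability at most $p$, even given all signs and the status of all other triples.

Indeed, a history prescribes some signs, the status of the tested triples, and the set $Z$. Since $Z$ does not depend on signs, (a) follows. Deleting an open clause neither creates nor destroys a short cycle, so it leaves the history unchanged. The conditional probability in (b) is thus either $p$ or $0$.

Give each queue entry a *weight* $\theta$:

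| instruction | True | False | make the literal false | make the literal true |
|---|---|---|---|---|
| $\theta$ | $1-\epsilon$ | $\epsilon$ | $b$ | $a$ |

By (a), when an entry is assigned, its literal in any given open triple containing it is true with conditional probability $\theta$. All weights lie in $[\epsilon,1]$. The instruction False occurs only among the initial entries, so the entry assigned at any step $t\ge N_0$ has $\theta\ge b$.

For unassigned variables $i,j$, let $D_t(i,j)$ be the number of assigned variables $y$ whose literal in the triple $\{i,j,y\}$ is false. Call $H_t$ *good* if
$$D_t(i,j)\le at+N^{2/3}\quad\text{for all unassigned } i\ne j. \tag{4}$$

W.h.p. every history reached by the algorithm is good. To see this, fix $i,j$. The first $N_0$ steps contribute at most $\ln\ln N$ to $D_t(i,j)$. At a later step which assigns $v$ and leaves $i,j$ unassigned, the triple $\{i,j,v\}$ is open. That step therefore contributes 1 with conditional probability $1-\theta\le a$, and 0 otherwise. By Azuma's inequality with $z=N^{2/3}/2$, the bound (4) fails for given $t,i,j$ with probability at most $e^{-N^{1/3}/8}$. There are fewer than $N^3$ choices of $t,i,j$.

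### C. The weight of the queue has negative drift

Condition on a good history $H_t$, and put $x=t/N$. Let $v$ be the variable about to be assigned and $\theta$ the weight of its entry. Let $X$ be the total weight of the instructions issued by the clauses tested in this step, counted even if a collision occurs. The open triples containing $v$ are of two kinds.

* At most $(N-t)^2/2$ have no assigned variable. With probability $\theta$ the literal of $v$ is true, and a clause on this triple adds weight $2b$. Otherwise it adds nothing.
* By (4), at most $(N-t)(at+N^{2/3})$ already have one false literal. A clause on such a triple adds weight $b$ if the literal of $v$ is true, and weight $a$ otherwise.

By (a) and (b), uniformly in $t$,
$$\mathbb E[X\mid H_t]\le2\gamma(1-x)\Big[(1-x)\,b\theta+x\,a\big(\theta b+(1-\theta)a\big)\Big]+o(1). \tag{5}$$
If $t\ge N_0$, then $\theta\ge b$. Together with $b\le a$ and (1), this gives
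$$a\big(\theta b+(1-\theta)a\big)\le a(b^2+a^2)\le2b^2\le2b\theta. \tag{6}$$
This is the only use of the hypothesis $\epsilon\ge\epsilon^*$. Substituting in (5),
$$\mathbb E[X\mid H_t]\le2\gamma b\,(1-x^2)\,\theta+o(1). \tag{7}$$
If $t<N_0$, then $x=o(1)$ and (7) follows directly from (5). Hence, for large $N$, the change in weight $\Delta=X-\theta$ satisfies
$$\mathbb E[\Delta\mid H_t]\le-\delta,\qquad\delta=\tfrac12\epsilon(1-2\gamma b)>0 .$$

We need this in exponential form. Each clause adds weight at most 1. By (b), the number of open clauses containing $v$ is dominated by a binomial variable of mean $\gamma$. Therefore $\mathbb E[e^{|\Delta|}\mid H_t]\le C_1:=e^{1+2\gamma}$. For $0<s\le1$ we have $e^{s\Delta}\le1+s\Delta+s^2e^{|\Delta|}$. Taking $s=\delta/(2C_1)$ gives
$$\mathbb E[e^{s\Delta}\mid H_t]\le\rho:=1-\frac{\delta^2}{4C_1}<1. \tag{8}$$

### D. Collisions are rare

Let $W_t$ be the total weight of the queue in $H_t$. Let $G_{\tau,j}$ be the event that a round begins at step $\tau$, that step $\tau+j$ is reached within this round, and that $H_\tau,\dots,H_{\tau+j}$ are good. Within a round, $W_{t+1}=W_t+\Delta$. The first round starts with weight at most $\ln\ln N$, and later rounds with weight at most 1. Iterating (8),
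$$\mathbb E\big[e^{sW_{\tau+j}}\,\mathbf 1_{G_{\tau,j}}\big]\le\begin{cases}\rho^j\ln N,&\tau=0,\\ 3\rho^j,&\tau\ge1.\end{cases} \tag{9}$$

Two clauses outside $Z$ cannot share two variables, as they would form a cycle of length 2. A collision at step $t$ therefore requires an open clause containing $v$ and another variable which was in the queue before the step. The queue has at most $W_t/\epsilon$ entries, so by (b)
$$\mathbb P(\text{collision at step }t\mid H_t)\le\frac{pNW_t}{\epsilon}\le\frac{C_2}{N}\,e^{sW_t}, \tag{10}$$
where $C_2$ depends only on $\epsilon$ and $\gamma$.

Finally, a round beginning at $\tau\ge1$ cannot collide early. It starts from a single variable. Join each clause found in the round to the variable whose assignment caused its test, and to the variables it appended. Before a collision this is a tree in the factor graph, and the variables still in the queue are leaves. A collision at step $\tau+j$ joins $v$ to such a leaf through a new clause, and so closes a cycle. Apart from that leaf, all variables on the cycle were assigned in steps $\tau,\dots,\tau+j$, so its length is at most $j+2$. Its clauses are outside $Z$, so its length exceeds $L$. Hence $j\ge L-1$.

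By (9) and (10), the probability of a collision with all preceding histories good is at most
$$\frac{C_2}{N}\Big(\ln N\sum_{j\ge0}\rho^j+3N\sum_{j\ge L-1}\rho^j\Big)=\frac{3C_2\,\rho^{L-1}}{1-\rho}+o(1).$$
Giving up at the start and reaching a history which is not good both have probability $o(1)$. This proves (3). Since $L$ is arbitrary, the instance is SAT w.h.p.

The expected running time of $A_L$ is $O(C_3^LN)$ for a constant $C_3\ge2$ (appendix, part 2). Choosing $L$ with $C\rho^L\le\eta$ gives the first algorithm of part (ii). For the second, run $A_2,A_3,\dots,A_{L(N)}$, where $L(N)\to\infty$ and $C_3^{L(N)}\le\omega(N)$. For large $N$ this list contains any fixed $A_L$, so by (3) its failure probability tends to 0. This proves part (ii). ∎

## IV. Discussion and conclusions

We have recovered the exact portion of the SAT/UNSAT line of [4], endpoint included, and shown that typical instances on either side of it are decided in polynomial time. The restart heuristic of [4] suggests strictly linear mean time in the SAT phase. What we prove is linear time for any fixed error probability, and an arbitrarily slowly growing extra factor for vanishing error. The cavity-method predictions of [4] are not addressed here.

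There is a simple reason why fixed weights reach the constant $\epsilon^*$. The vector $(1-\epsilon,\epsilon)$ is the leading left eigenvector of the transition matrix of [4] at time zero. The weights $b$ and $a$ are its averages over an unread sign. In [4] the value $\epsilon^*$ is determined by the behaviour at time zero, and (7) shows that the same weights work at all later times.

The proof also gives a bound for $0<\epsilon<\epsilon^*$. Put $\kappa=a(a^2+b^2)/b^2>2$. Then (6) holds with $\kappa$ in place of 2. The factor $1-x^2$ in (7) becomes $(1-x)(1-x+\kappa x)$, which is at most $\kappa^2/(4(\kappa-1))$. With $\delta$ adjusted accordingly, the instance is SAT w.h.p. whenever
$$\gamma<\gamma^*\big[1-(1-2/\kappa)^2\big].$$
At the rounded value $\epsilon=0.2726$, this differs from the upper bound $\gamma^*$ by less than one part in $10^7$. The argument does not determine the threshold below $\epsilon^*$.

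## Appendix: Short cycles

### 1. Satisfying the clauses of $Z$

Fix $L$. The expected number of cycles of length $k$ is at most $N^{2k}p^k=O(1)$. By Markov's inequality, w.h.p. $N_0\le\ln\ln N$.

The expected number of sets of $k$ clauses involving fewer than $2k$ variables is $O(N^{2k-1}p^k)=O(1/N)$. So w.h.p. there is no such set with $k\le2L$. This has two consequences.

First, the clauses of a cycle of length $k\le L$ have the form $e_i=\{v_i,v_{i+1},y_i\}$, with indices modulo $k$ and all $2k$ variables distinct.

Second, the clauses of two distinct such cycles have no variable in common. Otherwise their $k\le2L$ clauses and the $n$ variables of these clauses would form a connected factor graph with two distinct cycles. Such a graph has more edges than vertices, so $3k>k+n$, that is, $n<2k$.

We can therefore satisfy each cycle separately. Set each $v_i$ so that its literal in $e_i$ is false. Then set each $y_i$ so that the literals of $y_i$ and $v_{i+1}$ in $e_i$ have opposite values.

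### 2. Running time

To find $Z$, enumerate the walks $v_0,e_1,v_1,\dots,e_k,v_k$ with $k\le L$, distinct clauses, and $v_{i-1}\ne v_i$. Since $(N-1)(N-2)p=2\gamma$, the expected number of walks with $k$ clauses is at most $N(2\gamma)^k$. Each costs time polynomial in $L$, so the expected total is $O(C_3^LN)$, with $C_3$ depending only on $\gamma$.

Triples which are not clauses serve only in the analysis. The rest of $A_L$ visits each clause a bounded number of times, and so takes linear time.
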